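\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\ave}{\mathbf E}
\newcommand{\lea}{\preccurlyeq}
\newcommand{\eqa}{\asymp}
\newcommand{\Is}{I_{\mathrm{sup}}}
\newcommand{\Id}{I_{\mathrm{diag}}}
\newcommand{\test}{\mathbf t}
\newcommand{\eps}{\varepsilon}

\title{The sum in Levin's mutual information cannot be replaced by its largest term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levin's mutual information of two infinite sequences (1974) is the logarithm of a sum over pairs of strings. Vereshchagin proved the probabilistic conservation inequality for it and remarked that using a sum rather than a supremum is crucial. We show that with the supremum even finiteness is not conserved. For almost every sequence $\alpha$ there is a sequence $\rho$ such that the supremum is finite for $\rho,\alpha$ and becomes infinite with probability~1 when $\rho$ is joined with fair coin tosses. The same holds for every $\ell_p$-norm of the terms with $p>1$. If one argument is a finite string $u$, the worst-case difference between the two definitions is $\Theta(\log K(u))$. In contrast, restricting the sum or the supremum to prefixes of the two sequences changes its logarithm only by $O(1)$.
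\end{abstract}

\section{Mutual information: the sum and the supremum}

\begin{definition}[\cite{PPI}]\label{def1}
For strings $x,y$ let $I(x:y)=K(x)+K(y)-K(x,y)$. For infinite sequences $\alpha,\beta$ let
$$
I(\alpha:\beta)=\log\sum_{x,y\in\Xi}a_{x,y}(\alpha,\beta),
\quad\text{where}\quad
a_{x,y}(\alpha,\beta)=2^{I(x:y)-K^\alpha(x)-K^\beta(y)}.
$$
\end{definition}

Our notation mostly follows~\cite{ver}:
\begin{itemize}
\item $\Xi$ and $\Omega$ are the sets of finite and of infinite binary sequences. Other finite objects (numbers, lists, clopen subsets of $\Omega$) are identified with their codes in $\Xi$. Logarithms are binary.
\item $K(x)$, $K(x|y)$ and $K^\alpha(x)$ are prefix complexity and its conditional and relativized versions. We put $m(x)=2^{-K(x)}$ and define $m(x|y)$ and $m^\alpha(x)$ likewise. We write $\bar x$ for the pair $\pair{x,K(x)}$.
\item $\alpha_{1:n}$ is the prefix of $\alpha$ of length $n$, and $\pair{\rho,\omega}$ is the sequence that interleaves $\rho$ and $\omega$. A string $u$ is represented in $\Omega$ by $\tilde u=0^{|u|}1u000\ldots$
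\item $\lambda$ is the uniform measure on $\Omega$. Probabilities, integrals over $\Omega$ and the words ``almost every'' refer to $\lambda$.
\item $\lea$ and $\eqa$ denote inequality and equality up to a constant factor. Unless indicated otherwise, constants depend only on the fixed universal machines and encodings.
\end{itemize}

The main properties of this notion are the conservation inequalities. We need the probabilistic one only for the fair coin.

\begin{theorem}[stated in \cite{PPI}, proofs in \cite{ver}]\label{th-cons}
(a) If an algorithmic operator $A$ maps $\alpha$ to an infinite sequence, then
$I(A(\alpha):\beta)\le I(\alpha:\beta)+K(A)+O(1)$.

(b) For all $\rho,\alpha\in\Omega$ we have
$\ave_\omega\, 2^{I(\pair{\rho,\omega}:\alpha)}\lea 2^{I(\rho:\alpha)}$.
\end{theorem}

We ask how much Definition~\ref{def1} can be simplified while keeping this theorem. There are three natural candidates.

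\begin{definition}
\begin{align*}
\Is(\alpha:\beta)&=\log\sup\{a_{x,y}(\alpha,\beta)\mid x,y\in\Xi\},\\
I_3(\alpha:\beta)&=\log\sup\{a_{x,y}(\alpha,\beta)\mid x\text{ is a prefix of }\alpha,\ y\text{ is a prefix of }\beta\},\\
\Id(\alpha:\beta)&=\sup\{K(x)-K^\alpha(x)-K^\beta(x)\mid x\in\Xi\}.
\end{align*}
\end{definition}

All these quantities are symmetric up to $O(1)$. Clearly $I_3\le\Is\le I$ and $\Id\le\Is+O(1)$.

Vereshchagin~\cite{ver} introduced $I_3$ to motivate Definition~\ref{def1}. He remarked that the full range of $x,y$ matters for Theorem~\ref{th-cons}(a) and that summation matters for Theorem~\ref{th-cons}(b). His proofs do use these features. However, he gave no counterexamples, and we know of no earlier example that separates $I_3$ from $I$.

In two related settings the sum and the supremum agree. G\'acs~\cite{gacs80} showed that the universal expectation bounded randomness test can be written both as the sum and as the supremum of the numbers $2^nm(\alpha_{1:n})$. Levin~\cite[Proposition~8]{lev12} showed that for Martin-L\"of random $\alpha$ and $\beta$ even $\Id(\alpha:\beta)$ equals $I(\alpha:\beta)$, up to a constant that depends on their randomness deficiencies.

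We will see that the full range is not needed (Theorem~\ref{th-prefix}), whereas summation is. Our main result, Theorem~\ref{th-main}, gives a pair of sequences for which all three candidates are finite and become infinite almost surely after coin tossing. One sequence of the pair is Martin-L\"of random, so Levin's result does not extend to pairs with just one random member. Theorem~\ref{th-finite} gives the order of the worst-case difference $I-\Is$ when one argument is finite.

The proofs use the following known facts (see~\cite{notes,suv} for background) and one convention.
\begin{enumerate}
\item\label{f-sym} Symmetry of information: $K(x,y)=K(x)+K(y|\bar x)+O(1)$. It implies $I(x:y)=K(y)-K(y|\bar x)+O(1)$ and $K(x,\bar y)=K(x,y)+O(1)$. Hence $m(\bar y|\bar x)\eqa m(y|\bar x)$, and $K(K(y)|\bar z)=O(1)$ for $z=\pair{y,x}$.

\item\label{f-conv} $\sum_x m(x|u)2^{I(x:y)}\lea 2^{I(u:y)}$ (see the proof of Theorem~3 in~\cite{ver}). In particular, $I(x:y)\le I(u:y)+O(1)$ if a fixed algorithm maps $u$ to $x$. Since $m^{\tilde u}(x)\eqa m(x|u)$, it also follows that
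$$
2^{I(\tilde u:\beta)}\eqa\sum_y m^\beta(y)2^{I(u:y)},\qquad
2^{\Is(\tilde u:\beta)}\eqa\sup_y m^\beta(y)2^{I(u:y)}.
$$

\item\label{f-int} $\int m^\alpha(y)\,d\lambda(\alpha)\lea m(y)$, because the integral is a lower semicomputable semimeasure.

\item\label{f-test} There is a \emph{universal conditional test} $\test(\alpha|z)\ge0$. It is lower semicomputable and has integral at most 1 for each $z\in\Xi$. For every lower semicomputable $f(\alpha,z)\ge0$ there is $c_f$ such that $f(\alpha,z)\le c_f\test(\alpha|z)$ for all $\alpha$ and all $z$ with $\int f(\cdot,z)\,d\lambda\le1$.

\item\label{f-ml} A non-negative lower semicomputable function on $\Omega$ with finite integral is finite at every Martin-L\"of random sequence.

\item\label{f-mach} Let $U$ be the prefix-free oracle machine that defines $K^\alpha$. For a string $\sigma$, let $D(\sigma)$ be the set of programs $p$ with $|p|<|\sigma|$ on which $U$ with oracle $\sigma$ halts within $|\sigma|$ steps and makes no query beyond $\sigma$. Put
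$$
w(\sigma)=\sum_{p\in D(\sigma)}2^{-|p|}\le1.
$$
Both $D$ and $w$ are computable and can only grow when $\sigma$ is extended. For infinite sequences we define them as limits. When the oracle is clear, $x_p$ denotes the output of $p$.
\end{enumerate}

\section{Restricting the range to prefixes}

\begin{theorem}\label{th-prefix}
(a) $I_3(\alpha:\beta)=\Is(\alpha:\beta)+O(1)$.
(b) Restricting the sum in Definition~\ref{def1} to prefixes of $\alpha$ and $\beta$ changes $I(\alpha:\beta)$ by $O(1)$.
(c) Both $\Is$ and $I_3$ satisfy Theorem~\ref{th-cons}(a).
\end{theorem}

\begin{proof}
(a), (b) Given $x$, fix a shortest $\alpha$-program $p$ for it, and let $s$ be the least number with $p\in D(\alpha_{1:s})$. Encode the pair $(p,s)$ by a number $n\ge s$ and put $x'=\alpha_{1:n}$. Then $K^\alpha(x')\le K^\alpha(x)+O(1)$, and a fixed algorithm recovers $x$ from $x'$. Define a prefix $y'$ of $\beta$ from $y$ in the same way. By item~\ref{f-conv} we have $a_{x,y}\lea a_{x',y'}$. As the map $(x,y)\mapsto(x',y')$ is injective, both statements follow.

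(c) The inequality $K^\alpha(x)\le K^{A(\alpha)}(x)+K(A)+O(1)$ bounds each term separately. This proves the claim for $\Is$, and (a) transfers it to $I_3$.
\end{proof}

From now on we write only $\Is$. Every statement about it applies to $I_3$ as well.

\section{Hiding messages in the value of complexity}

The string $\bar x$ may contain much more accessible information than $x$, since $K(K(x)|x)$ can be large~\cite{gacs74,bs}. Both of our examples rest on an iterated form of this phenomenon. We build an oracle step by step and store an arbitrary message in the complexity of each new prefix. The halting probability $w$ will obey bounds that are fixed before the messages are chosen.

\begin{definition}
Fix a computable function $\ell:\N\to\N$ that takes every value infinitely often. The \emph{label} of a string $x$ is $\ell(\lfloor\log K(x)\rfloor)$.
\end{definition}

\begin{lemma}\label{l-many}
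There is a computable function $B$ with the following property. If the enumerable set of strings with index $e$ has at least $B(e,r,b)$ elements, then for every $\nu\le r$ it has at least $b$ elements with label $\nu$.
\end{lemma}

\begin{proof}
Let $n\ge1$ and $h=3\cdot2^{n-1}$. The first $2^h$ elements of the set, if they exist, have complexity at most $h+O(n+e)$. Fewer than $2^{2^n}$ strings have complexity below $2^n$. Given $e,b,\nu$, we can find $n$ with $\ell(n)=\nu$ for which this upper bound is less than $2^{n+1}$ and $2^h-2^{2^n}\ge b$. Then at least $b$ of the first $2^h$ elements have label $\nu$. Let $B(e,r,b)$ be the largest of the resulting numbers $2^h$ over $\nu\le r$.
\end{proof}

A function $F$ with values in a finite linearly ordered set is called lower semicomputable if the relation $F(x)\ge v$ is enumerable.

\begin{lemma}\label{l-step}
Let $L$ be a finite linearly ordered set and let $F:\Xi\to L$ be lower semicomputable. Let $C_z$, $z\in\Xi$, be uniformly enumerable sets of strings, and let $r:\Xi\to\N$ be computable. Then there is a lower semicomputable $G:\Xi\to L$ such that, whenever $C_z$ is infinite and $\nu\le r(z)$, some $x\in C_z$ has label $\nu$ and satisfies $F(x)=G(z)$.
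\end{lemma}

\begin{proof}
Assume that $L=\{0,\dots,h\}$. From $z,v$ we can compute an index $e_{z,v}$ of the enumerable set $W_{z,v}=\{x\in C_z\mid F(x)\ge v\}$. For each $z$ define thresholds
$$
b_{h+1}=1,\qquad b_v=B(e_{z,v},r(z),b_{v+1})\quad(v=h,\dots,0).
$$
Let $G(z)$ be the largest $v\le h$ with $|W_{z,v}|\ge b_v$, or 0 if there is none. The thresholds are computable from $z$, so $G$ is lower semicomputable.

Let $C_z$ be infinite and $v=G(z)$. Then $|W_{z,v}|\ge b_v$ and $|W_{z,v+1}|<b_{v+1}$. By Lemma~\ref{l-many}, at least $b_{v+1}$ elements of $W_{z,v}$ have label $\nu$. One of them lies outside $W_{z,v+1}$.
\end{proof}

\begin{definition}
Positions in a string are numbered from 1. Position $2^j(2n+1)$ is said to lie in \emph{column} $j$ and \emph{row} $n$. An extension of a string $\sigma$ (possibly $\sigma$ itself) is \emph{$j$-quiet} if all the added ones lie in columns greater than $j$. A \emph{$j$-successor} of $\sigma$ is a $j$-quiet extension of $\sigma$ followed by a single 1 that lies in column $j$.
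\end{definition}

\begin{lemma}\label{l-tree}
Let $\sigma\in\Xi$, $j\in\N$, $N\ge1$, and let $r:\Xi\to\N$ be computable. There are non-empty sets of strings $S_0,\dots,S_{N-1}$ with the following properties.

(a) Every element of these sets is obtained from $\sigma$ by passing to a $j$-successor at most $2N$ times.

(b) If $s\ge1$, $\tau\in S_s$ and $\nu\le r(\tau)$, then $\tau$ has a $j$-successor in $S_{s-1}$ with label $\nu$.

(c) Let $\tau\in S_s$, and let $\tau'$ be an element of any of the sets or a $j$-quiet extension of an element of $S_0$. Then $w(\tau')-w(\tau)\le(s+2)/N$.
\end{lemma}

\begin{proof}
Let $f(\tau)$ be the maximum of $\lfloor Nw(\tau')\rfloor$ over all $j$-quiet extensions $\tau'$ of $\tau$. This function is lower semicomputable and takes values in $\{0,\dots,N\}$. Let $C_{\tau,v}$ be the set of $j$-successors $\tau'$ of $\tau$ with $Nw(\tau')\ge v$. These sets are uniformly decidable. If $v\le f(\tau)$, then $C_{\tau,v}$ is infinite, since a $j$-quiet extension can be padded with zeros.

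We define lower semicomputable functions $T_i:\Xi\to\{0,\dots,N\}^{i+1}$, where tuples are ordered lexicographically. Put $T_0=f$. Given $T_i$, apply Lemma~\ref{l-step} to $F=T_i$, the sets $C_{\tau,v}$ and the bound $r(\tau)$. This gives a function $G_i(\tau,v)$, and we put
$$
T_{i+1}(\tau)=\bigl(f(\tau),\,G_i(\tau,f(\tau))\bigr).
$$
This tuple is the maximum of $(v,G_i(\tau,v))$ over $v\le f(\tau)$, so $T_{i+1}$ is again lower semicomputable.

Write $T_{2N}(\sigma)=(v_0,\dots,v_{2N})$. Put $R_0=\{\sigma\}$, and for $t<2N$ let
$$
R_{t+1}=\Bigl\{\tau'\in\bigcup_{\tau\in R_t}C_{\tau,v_t}\Bigm| T_{2N-t-1}(\tau')=(v_{t+1},\dots,v_{2N})\Bigr\}.
$$
Every $\tau\in R_t$ satisfies $f(\tau)=v_t$. If $t<2N$, it also satisfies $G_{2N-t-1}(\tau,v_t)=(v_{t+1},\dots,v_{2N})$. So by Lemma~\ref{l-step} it has $j$-successors in $R_{t+1}$ with all labels $\nu\le r(\tau)$. In particular, no $R_t$ is empty.

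Choose $d\in\{0,\dots,2N\}$ that minimizes $v_d-d$. Then $d\ge N$, because
$$
-d\le v_d-d\le v_{2N}-2N\le-N.
$$
Put $S_s=R_{d-s}$ for $0\le s<N$. Properties (a) and (b) are immediate. For $\tau\in S_s$, the choice of $d$ gives
$$
Nw(\tau)\ge v_{d-s-1}\ge v_d-s-1.
$$
Every $j$-quiet extension $\tau'$ of an element of $S_0$ satisfies $Nw(\tau')<v_d+1$. So does every element of the sets $S_0,\dots,S_{N-1}$, since by (b) it is a prefix of an element of $S_0$. Subtracting the two inequalities gives (c).
\end{proof}

Our messages will be lists. Say that a number $\nu$ \emph{names} a non-empty finite list if the $\nu$th program in a fixed standard numbering, run without input, outputs this list. The next lemma shows what coin tosses can do with such messages.

\begin{lemma}\label{l-sample}
Let $j,n\ge1$, $n/2\le k\le n$ and $N=2^n$. Assume that the first 1 in column $j$ of $\rho\in\Omega$ lies in row $n$. Call \emph{keys} the prefixes of $\rho$ that end at the next $2N$ ones of this column (as many as exist). Let $Z\subseteq\Xi$, and assume that for each $i=1,\dots,k$ at least $2^{i-1}$ keys have labels that name lists of length $2^i$ containing an element of $Z$.

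Then, with probability at least $1-\exp(-j)$ over $\omega$, there are $x\in\Xi$ and $z\in Z$ with
$$
K(z|\bar x)=O(1),\qquad K^{\pair{\rho,\omega}}(x)\le n-\log n+3\log j+O(1).
$$
\end{lemma}

\begin{proof}
Let $M=\lceil 8jN/n\rceil$. Read the first $M(2n+1)$ bits of $\omega$ as $M$ independent uniformly distributed pairs $(t,q)\in\{1,\dots,2N\}\times\{0,\dots,N-1\}$. Call a pair \emph{successful} if the $t$th key exists, its label names a list $(z_0,\dots,z_{h-1})$, and $z_{q\bmod h}\in Z$. Each pair is successful with probability at least
$$
\sum_{i=1}^k\frac{2^{i-1}}{2N}\cdot2^{-i}=\frac k{4N}\ge\frac n{8N}.
$$
Hence a successful pair exists with probability at least $1-\exp(-j)$.

Take such a pair $(t,q)$, let $\tau$ be the $t$th key, and put $x=\pair{\tau,q}$ and $z=z_{q\bmod h}$. By item~\ref{f-sym}, from $\bar x$ and $O(1)$ further bits we find $K(\tau)$, then the label, the list and $z$. With oracle $\pair{\rho,\omega}$, the number $j$ determines $n$ and $M$. After that $x$ is determined by the index of the pair, written with $\lceil\log M\rceil$ bits. It remains to note that $K(j)\le2\log j+O(1)$.
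\end{proof}

\section{Mutual information in a string and an infinite sequence}

Vereshchagin~\cite{ver} showed that $I(\tilde u:\beta)$ can exceed $K(u)-K^\beta(u)$ by an unbounded amount, and asked for an expression for it that is simpler than Definition~\ref{def1}. The next candidate is
$$
\Is(\tilde u:\beta)=\sup_y\bigl(I(u:y)-K^\beta(y)\bigr)+O(1).
$$
It is correct with logarithmic precision, and this order of precision cannot be improved.

\begin{theorem}\label{th-finite}
(a) For every $\eps>0$ there is $c_\eps$ such that for all $u\in\Xi$ and $\beta\in\Omega$
$$
I(\tilde u:\beta)\le\Is(\tilde u:\beta)+(2+\eps)\log K(u)+c_\eps.
$$
(b) For every $n\ge1$ there are a string $u$ of length $n+1$ and $\beta\in\Omega$ such that
$$
I(\tilde u:\beta)\ge\Is(\tilde u:\beta)+\log K(u)-O(1)
$$
and, with probability at least $0.99$ over $\omega$,
$$
\Is(\tilde u:\pair{\beta,\omega})\ge\Is(\tilde u:\beta)+\log K(u)-O(1).
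$$
\end{theorem}

\begin{remark}\small
In (b) we keep a set of candidates for $u$ and repeatedly halve it, discarding every candidate for which some term has become large. In each phase the labels list the surviving candidates, and each phase adds the same amount to the sum of a survivor. This is the filler's strategy in the cup game from the theory of data structures (see~\cite{ds,bfk}). Lemma~\ref{l-tree} makes it applicable by limiting the speed of the opponent.
\end{remark}

\begin{proof}
(a) Let $n=K(u)$, $h(y)=2^{I(u:y)}$ and $H=\sup_y m^\beta(y)h(y)$. We have $h(y)\lea2^n$, and the empty $y$ shows that $1\lea H$.

Enumerate the programs $p\in D(\beta)$ and allot to them consecutive intervals of lengths $2^{-|p|}$, starting at 0. For $\xi\in[0,w(\beta))$ let $Y(\xi)$ be the output of the program whose interval contains $\xi$. Then
$$
\sum_y m^\beta(y)h(y)\le\int_0^{w(\beta)}h(Y(\xi))\,d\xi.
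$$
Let $w'$ be the largest multiple of $2^{-n}$ that is strictly less than $w(\beta)$. The integral from $w'$ to $w(\beta)$ is $O(1)$. The interval $[0,w')$ is a disjoint union of dyadic intervals of distinct lengths $2^{-j}$ with $1\le j\le n$.

Let $J$ be one of them, of length $2^{-j}$. It is covered after finitely many steps of the enumeration. Therefore the distribution $\pi$ of $Y(\xi)$ for a uniform $\xi\in J$ is a finite object that can be computed from $J$ with oracle $\beta$. Thus $K^\beta(\pi)\le j+K(j)+O(1)$. Since $\pi(y)\lea m(y|\pi)$, item~\ref{f-conv} yields
$$
\int_Jh(Y(\xi))\,d\xi=2^{-j}\sum_y\pi(y)h(y)\lea2^{-j}h(\pi)\lea2^{K(j)}H.
$$
As $K(j)\le(1+\eps)\log j+O_\eps(1)$, the whole integral is $O_\eps(n^{2+\eps}H)$. By item~\ref{f-conv} this proves (a).

(b) Let $N=2^n$ and $j=5$. Let $\sigma=0\dots01$, with the 1 in column 5 and row $n$. Let $r$ be a constant so large that every non-empty list of distinct $(n+1)$-bit strings has a name not exceeding $r$. Take the sets $S_s$ from Lemma~\ref{l-tree}.

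Let $A_{n+1}=\{0,1\}^{n+1}$, let $\tau_{n+1}$ be the empty string, and pick any $\tau_n\in S_{2^n-1}$. For $i=n,\dots,0$, given $\tau_i$ and a set $A_{i+1}$ of size $2^{i+1}$, do the following.

\emph{Halving.} Put
$$
F_i(v)=\sum_{p\in D(\tau_i)\setminus D(\tau_{i+1})}2^{-|p|}\,m(v|\overline{x_p}).
$$
Then
$$
\sum_vF_i(v)\le w(\tau_i)-w(\tau_{i+1})\le2^{i+2}/N.
$$
The last inequality is trivial for $i=n$. For $i<n$ it follows from Lemma~\ref{l-tree}(c) with $s=2^{i+1}-1$. So at most $2^i$ strings $v$ satisfy $F_i(v)>4/N$. Choose a set $A_i\subset A_{i+1}$ of size $2^i$ on which $F_i\le4/N$.

\emph{Adding keys} (only if $i\ge1$). Starting from $\tau_i\in S_{2^i-1}$, apply Lemma~\ref{l-tree}(b) $2^{i-1}$ times, always with a label that names a list of the elements of $A_i$. We reach an element of $S_{2^{i-1}-1}$. If $i>1$, call it $\tau_{i-1}$. If $i=1$, append infinitely many zeros and call the result $\tau_0$. Lemma~\ref{l-tree}(c) holds for $\tau'=\tau_0$ by passing to the limit.

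Let $\beta=\tau_0$ and let $u$ be the only element of $A_0$. Every program in $D(\beta)$ occurs in one of the sums $F_i$, and $F_i(u)\le4/N$ for all $i$. Hence $m^\beta(y)m(u|\bar y)\le4/N$ for all $y$. By items~\ref{f-sym} and~\ref{f-conv},
$$
\Is(\tilde u:\beta)\le K(u)-n+O(1).
$$
By Lemma~\ref{l-tree}(a), the prefixes that we labelled are keys in the sense of Lemma~\ref{l-sample}. Apply that lemma with $k=n$ and $Z=\{u\}$. With probability at least $1-\exp(-5)>0.99$ we get
$$
\Is(\tilde u:\pair{\beta,\omega})\ge K(u)-n+\log n-O(1).
$$
Since $\log K(u)\le\log n+O(1)$, the second inequality of (b) follows. The first one follows from the second by Theorem~\ref{th-cons}(b), because $I\ge\Is$.
\end{proof}

The best coefficient of $\log K(u)$ thus lies between 1 and 2. We leave its value open.

\section{Probabilistic conservation for infinite sequences}

For two infinite sequences the gap can be infinite. Moreover, the terms can be made so small that any further discount of small terms makes their sum converge.

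\begin{theorem}\label{th-main}
Let $\psi:[0,\infty)\to[0,\infty)$ be any function, not necessarily computable, such that $\psi(a)/a\to0$ as $a\to0$. For almost every $\alpha\in\Omega$ there is $\rho\in\Omega$ with the following properties.

(a) $\Is(\rho:\alpha)<\infty$ and $\sum_{x,y}\psi\bigl(a_{x,y}(\rho,\alpha)\bigr)<\infty$.

(b) $\Id(\pair{\rho,\omega}:\alpha)=\infty$, and hence $\Is(\pair{\rho,\omega}:\alpha)=\infty$, for almost every $\omega$.
\end{theorem}

Thus each of $\Is$, $I_3$ and $\Id$ violates the probabilistic conservation inequality, even if we allow an arbitrary error term that depends on $\rho,\alpha,\omega$ and is finite for almost all $\omega$. By Theorem~\ref{th-cons}(b), the pair also satisfies $I(\rho:\alpha)=\infty$.

We need two estimates. They are versions of the known relation between $K(x)-K^\alpha(x)$ and the randomness deficiency of $\alpha$ given $\bar x$; compare~\cite[Proposition~4]{lev12}.

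\begin{lemma}\label{l-test}
(a) There is a constant $c_0$ such that for all $\alpha$ and $x$
$$
\sum_ym^\alpha(y)2^{I(x:y)}\le c_0\test(\alpha|\bar x).
$$
(b) For every Martin-L\"of random $\alpha$ there is $c_\alpha$ such that for all $x$ and all clopen sets $E\ni\alpha$
$$
K(x)-K^\alpha(x)\ge-\log\lambda(E)-K(E|\bar x)-c_\alpha.
$$
\end{lemma}

\begin{proof}
(a) Apply item~\ref{f-test} to $f(\alpha,\pair{y,l})=2^lm^\alpha(y)/c$, where $c$ is an integer bound for the constant in item~\ref{f-int}. We get $m^\alpha(y)/m(y)\lea\test(\alpha|\bar y)$. By item~\ref{f-sym},
$$
\sum_ym^\alpha(y)2^{I(x:y)}\eqa\sum_ym(\bar y|\bar x)\frac{m^\alpha(y)}{m(y)}
\lea\sum_zm(z|\bar x)\test(\alpha|z).
$$
The last sum is lower semicomputable in $\alpha,\bar x$ and has integral at most 1. Apply item~\ref{f-test} once more.

(b) Let $\mu(x,\alpha)=\sum_{E\ni\alpha}m(x,E)/\lambda(E)$, where $E$ ranges over clopen sets. This function is lower semicomputable, and $\sum_x\mu(x,\alpha)$ has integral at most 1. By item~\ref{f-ml}, this sum is finite for our $\alpha$. Therefore $\mu(x,\alpha)\le c\,m^\alpha(x)$ for some $c$ that depends only on $\alpha$. It remains to use $m(x,E)\eqa m(x)m(E|\bar x)$.
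\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
Conditions (a) and (b) define a Borel set of pairs $(\rho,\alpha)$. So the set of $\alpha$ for which a suitable $\rho$ exists is analytic and hence measurable. If its complement had positive measure, it would contain a closed set of positive measure that consists of Martin-L\"of random sequences. It is therefore enough to find one suitable $\alpha$ in an arbitrary closed set $Q_0$ of this kind.

We repeat the construction of Theorem~\ref{th-finite}(b) infinitely many times, each time in a new column, with sets of sequences as candidates. At the end of each round we bring $w$ close to its supremum, which leaves little weight for later rounds. (A similar device is used, for example, in~\cite{herbert}.)

A \emph{state} consists of a string $\sigma$, a number $g$, a closed set $Q$ of positive measure and a rational $\delta>0$ such that
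\begin{equation}\label{eq-state}
w(\tau)-w(\sigma)\le\delta\lambda(Q)/2\quad\text{for all $g$-quiet extensions $\tau$ of $\sigma$.}
\end{equation}
Initially $\sigma$ is empty, $g=0$, $Q=Q_0$, and $\delta=\delta_0$ is any rational with $\delta_0\ge2/\lambda(Q_0)$. Each round extends $\sigma$, increases $g$, shrinks $Q$ and halves $\delta$. We describe one round.

\medskip
\emph{Parameters.} Choose $j>g$ with $2^j>|\sigma|$, so that $\sigma$ has no position in column $j$. For a power of two $k$ put
$$
n=2k,\qquad N=2^n,\qquad \eps=\frac{2^j}k,\qquad \theta=\frac4{\eps N},\qquad \eta=\frac\theta{2k+4}.
$$
Note that $\theta$ is an integer power of two. Both $\eps$ and $2^k\theta$ tend to 0 as $k$ grows. Fix $k$ so large that
\begin{equation}\label{eq-par}
c_0\eps\le1,\qquad \psi(a)\le4^{-j}a\ \text{ for }0<a\le c_0\eps,\qquad 2^k\theta\le\lambda(Q)/2.
\end{equation}
Choose a clopen set $A_{k+1}\supseteq Q$ with $\lambda(A_{k+1}\setminus Q)\le\eta$.

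Append to $\sigma$ a block $0\dots01$ whose last bit lies in column $j$ and row $n$. Apply Lemma~\ref{l-tree} to the resulting string, to $j$ and $N$, and to a computable function $r$ specified below. Put $\tau_{k+1}=\sigma$ and pick any $\tau_k\in S_{2^k-1}$. For $i=k,\dots,0$ perform the following two steps.

\medskip
\emph{Halving.} For $\gamma\in\Omega$ put
$$
F_i(\gamma)=\sum_{p\in D(\tau_i)\setminus D(\tau_{i+1})}2^{-|p|}\,\test(\gamma|\overline{x_p}).
$$
The integral of $F_i$ is at most $w(\tau_i)-w(\tau_{i+1})$. Consider the open set
$$
V_i=\begin{cases}\{\gamma\mid F_i(\gamma)>\delta\}&\text{if }i=k,\\ \{\gamma\mid F_i(\gamma)>\eps\}&\text{if }i<k.\end{cases}
$$
The string $\tau_k$ is a $g$-quiet extension of $\sigma$, so \eqref{eq-state} and Markov's inequality give $\lambda(V_k)\le\lambda(Q)/2$. For $i<k$, Lemma~\ref{l-tree}(c) with $s=2^{i+1}-1$ gives
$$
\lambda(V_i)\le\frac{2^{i+2}}{N\eps}=2^i\theta.
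$$
Let $q_i=\lceil\lambda(V_i)/\eta\rceil$. Enumerate the cylinders of $V_i$ until their union $V_i'$ has measure at least $(q_i-1)\eta$. This takes finitely many steps, since $(q_i-1)\eta<\lambda(V_i)$. We have $\lambda(V_i\setminus V_i')\le\eta$.

The clopen set $A_{i+1}\setminus V_i'$ has measure at least $2^i\theta$. For $i=k$ this follows from~\eqref{eq-par}. For $i<k$ it follows from $\lambda(A_{i+1})=2^{i+1}\theta$, which holds by induction. Let $\Pi_i$ be the first list, in a fixed computable order, of $2^i$ disjoint clopen subsets of $A_{i+1}\setminus V_i'$ of measure $\theta$ each. Let $A_i$ be their union.

\medskip
\emph{Adding keys} (only if $i\ge1$). Starting from $\tau_i$, apply Lemma~\ref{l-tree}(b) $2^{i-1}$ times, always with a label that names $\Pi_i$. We reach a string $\tau\in S_{2^{i-1}-1}$. If $i>1$, put $\tau_{i-1}=\tau$. If $i=1$, let $\tau_0$ be a $j$-quiet extension of $\tau$ such that $w(\tau_0)$ is within $\delta\theta/8$ of the supremum of $w$ over all $j$-quiet extensions of $\tau$.

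\medskip
\emph{The function $r$.} We must ensure that $\Pi_i$ has a name not exceeding $r(\tau)$ whenever $\tau$ extends $\tau_i$. Consider the \emph{record} that consists of the strings $\tau_k,\dots,\tau_i$, the numbers $K(x_p)$ for $p\in D(\tau_i)$, and the numbers $q_k,\dots,q_i$. Given the record, we can enumerate $V_k,\dots,V_i$ and repeat the halving steps. So $\Pi_i$ is produced from the record by an algorithm that depends only on $\sigma,\delta,j,k,A_{k+1}$.

We have $K(x)\le2|x|+O(1)$, and all the numbers $q_l$ are at most $\lceil1/\eta\rceil$. Hence from any string $\tau$ we can compute a finite set that includes every possible record in which $\tau_i$ is a prefix of $\tau$. For each member of this set, compute the number of a program that runs the algorithm on it; we need not know whether this program halts. Let $r(\tau)$ be the largest of these numbers. This definition does not refer to the sets $S_s$, so there is no circularity.

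\medskip
\emph{The new state.} Put $Q'=(Q\cap A_0)\setminus(V_0\cup\dots\cup V_k)$. This set is closed. The set $A_0$ has measure $\theta$, lies in $A_{k+1}$ and is disjoint from all $V_i'$. Therefore
$$
\lambda(Q')\ge\theta-(k+2)\eta=\theta/2.
$$
By the choice of $\tau_0$, passing from $\tau_0$ to a $j$-quiet extension increases $w$ by at most $\delta\theta/8\le(\delta/2)\lambda(Q')/2$. Thus $(\tau_0,j,Q',\delta/2)$ is a state, and the round is complete.

\medskip
Let $\rho$ be the limit of the strings $\sigma$. By compactness, some $\alpha$ belongs to the sets $Q$ of all states. We check that $\rho$ and $\alpha$ have the required properties.

(a) For every $x$ fix a shortest $\rho$-program. It lies in $D(\tau_i)\setminus D(\tau_{i+1})$ for exactly one round and one $i$. Assign all the terms $a_{x,y}(\rho,\alpha)$, $y\in\Xi$, to this round and this $i$. By Lemma~\ref{l-test}(a), the terms assigned to a given round and a given $i$ add up to at most $c_0F_i(\alpha)$. Recall that $\alpha\notin V_i$.

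The terms with $i=k$, taken over all rounds, have sum at most
$$
c_0(\delta_0+\delta_0/2+\cdots)=2c_0\delta_0.
$$
So they are bounded, and all but finitely many of them satisfy $\psi(a)\le a$. Their contribution to $\sum\psi(a_{x,y})$ is finite.

The terms with $i<k$ in one round are each at most $c_0\eps\le1$, and their sum is at most $c_0k\eps=c_02^j$. By~\eqref{eq-par}, they contribute at most $c_02^{-j}$ to $\sum\psi(a_{x,y})$. Different rounds use different $j$, and (a) follows.

(b) Fix a round, and let $Z$ be the family of clopen sets of measure $\theta$ that contain $\alpha$. Since $\alpha\in A_i$ for all $i$, every list $\Pi_i$ contains an element of $Z$. So Lemma~\ref{l-sample} applies. Combine it with Lemma~\ref{l-test}(b), which we may use because $\alpha\in Q_0$ is Martin-L\"of random. With probability at least $1-\exp(-j)$, some $x$ satisfies
\begin{align*}
K(x)-K^\alpha(x)-K^{\pair{\rho,\omega}}(x)
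&\ge-\log\theta-(n-\log n+3\log j)-c_\alpha-O(1)\\
&=j-3\log j-c_\alpha-O(1).
\end{align*}
Here we used $-\log\theta=n+j-\log k-2$ and $n=2k$. The numbers $j$ tend to infinity over the rounds. Hence for every integer $b$ the inequality $\Id(\pair{\rho,\omega}:\alpha)\ge b$ holds with probability 1.
\end{proof}

Within a natural family of definitions, conservation now singles out Levin's one up to finiteness.

\begin{corollary}
Let $\psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\psi(0)=0$. Call $\rho$ and $\alpha$ \emph{$\psi$-independent} if $\sum_{x,y}\psi(a_{x,y}(\rho,\alpha))<\infty$. The following are equivalent.

(a) Whenever $\rho$ and $\alpha$ are $\psi$-independent, so are $\pair{\rho,\omega}$ and $\alpha$ for almost all $\omega$.

(b) The right derivative $\psi'(0)$ is positive.

(c) For all $\rho$ and $\alpha$, $\psi$-independence is equivalent to $I(\rho:\alpha)<\infty$.
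\end{corollary}

\begin{proof}
By convexity, $\psi(a)\ge\psi'(0)a$ for all $a$, and $\psi(a)\le\psi(1)a$ for $a\le1$. Hence (b) implies (c). By Theorem~\ref{th-cons}(b), (c) implies (a). If $\psi'(0)=0$, then Theorem~\ref{th-main} gives a $\psi$-independent pair whose terms become unbounded almost surely after coin tossing. Since $\psi$ is unbounded, (a) fails.
\end{proof}

For example, let $1<p<\infty$ and consider $\frac1p\log\sum_{x,y}a_{x,y}^p$. This quantity lies between $\Is$ and $I$, so by item~\ref{f-conv} it equals $I(u:v)+O(1)$ on pairs $\tilde u,\tilde v$. It satisfies the deterministic conservation inequality by the proof of Theorem~\ref{th-prefix}(c). Yet, however close $p$ is to 1, a fair coin can take it from a finite value to infinity with probability~1.

\begin{thebibliography}{99}

\bibitem{bs} B. Bauwens, A. Shen. Complexity of complexity and strings with maximal plain and prefix Kolmogorov complexity. The Journal of Symbolic Logic, vol.~79 (2014), pp.~620--632.

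\bibitem{bfk} M. A. Bender, M. Farach-Colton, W. Kuszmaul. Achieving optimal backlog in multi-processor cup games. Proceedings of STOC 2019; arXiv:1904.02861.

\bibitem{ds} P. Dietz, D. Sleator. Two algorithms for maintaining order in a list. Proceedings of STOC 1987, pp.~365--372.

\bibitem{gacs74} P. G\'acs. On the symmetry of algorithmic information. Soviet Math. Dokl., vol.~15 (1974), pp.~1477--1480.

\bibitem{gacs80} P. G\'acs. Exact expressions for some randomness tests. Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik, vol.~26 (1980), pp.~385--394.

\bibitem{notes} P. G\'acs. Lecture notes on descriptional complexity and randomness. arXiv:2105.04704.

\bibitem{herbert} I. Herbert. A perfect set of reals with finite self-information. arXiv:1210.7779.

\bibitem{PPI} L. A. Levin. Laws of information conservation (nongrowth) and aspects of the foundation of probability theory. Problems of Information Transmission, vol.~10 (1974), pp.~206--211.

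\bibitem{lev12} L. A. Levin. Enumerable distributions, randomness, dependence. arXiv:1208.2955.

\bibitem{suv} A. Shen, V. A. Uspensky, N. Vereshchagin. Kolmogorov Complexity and Algorithmic Randomness. American Mathematical Society, 2017.

\bibitem{ver} N. Vereshchagin. Proofs of conservation inequalities for Levin's notion of mutual information of 1974. arXiv:1911.05447 (2019).

\end{thebibliography}

\end{document}
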